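# Estimating the quantum capacity of a low-rank channel with constantly many queries to a Stinespring dilation unitary and its inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the quantum capacity of an unknown channel of bounded Kraus rank can be estimated to any constant additive error with $O(1)$ queries to a Stinespring dilation unitary and its inverse, whatever the system dimension $d$. The quantity estimated is the fully regularized capacity, with no degradability or additivity assumption, and the algorithm never measures or controls the environment. Without the inverse, $\Omega(\sqrt d)$ queries are needed already at Kraus rank two. The algorithm rests on a continuity theorem: the gap between $\log d$ and the capacity is determined, to any fixed accuracy, by boundedly many tracial moments of the Kraus operators. It follows that at bounded Kraus rank the regularized coherent information converges uniformly in the dimension, and that estimating the capacity from a circuit description is BQP-complete.

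*Introduction.—* How much it costs to learn about a quantum channel depends on how the channel can be used. We consider the following three possibilities.

**Definition 1** (Access models). Let $\mathcal E$ be a channel on $\mathbb C^d$. A unitary $U$ on the system and a finite-dimensional environment $E$ is a *dilation unitary* of $\mathcal E$ if $\mathcal E(\rho)=\operatorname{Tr}_E[U(\rho\otimes|0\rangle\langle0|)U^\dagger]$. An algorithm may be given (i) $U$ and $U^\dagger$, (ii) $U$ alone, or (iii) $\mathcal E$ as a black box. In (i) and (ii) it must succeed for every dilation unitary.

Goldin [1] separated (ii) from (iii) exponentially with a discrimination problem. Arihara, Yoshida, Isogai, Taranto and Murao [2] separated (i) from (ii). They estimate the best average gate fidelity between $\mathcal E$ and a unitary with $O(1)$ queries in model (i), and prove that $\Omega(\sqrt d)$ are needed in model (ii).

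That fidelity measures what a unitary correction can do for one use of the channel. The limit of all error correction, over arbitrarily many uses, is the quantum capacity. By the Lloyd–Shor–Devetak theorem [3] it equals
$$Q(\mathcal E)=\lim_{k\to\infty}Q_k(\mathcal E),\qquad Q_k(\mathcal E)=\frac1k\max_\rho I_c(\rho,\mathcal E^{\otimes k}),\tag{1}$$
where $I_c(\rho,\mathcal N)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho))$ and $\mathcal N^c$ is the complementary channel. Logarithms are natural throughout.

The capacity is hard to determine even for a known channel. No fixed $k$ suffices to detect that it is positive [4], estimating it from a circuit is QMA-hard [5], and it has recently been shown to be uncomputable [6]. For an unknown channel, existing protocols that avoid tomography certify lower bounds [7]. A two-sided estimate follows from diamond-norm continuity [8] and tomography, which costs $\Omega(d^2)$ queries [9]. This leads to the following question:

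> *Does time reversal allow the quantum capacity itself to be estimated with a number of queries independent of the dimension?*

*Main Results.—* We prove that it does for all channels of bounded Kraus rank.

**Task 1** (Estimating the quantum capacity). Fix $r\ge2$ and $\epsilon\in(0,1)$. Given an unknown channel $\mathcal E$ on $\mathbb C^d$ of Kraus rank at most $r$, output a number within $\epsilon$ of $Q(\mathcal E)$ with probability at least $2/3$.

The error is absolute and does not scale with the number of qubits. The unknown is the *deficit* $\Delta(\mathcal E)=\log d-Q(\mathcal E)\in[0,2\log r]$, which is the redundancy per use of an optimal code.

**Theorem 1** (Upper bound with the inverse). *For every $r$ and $\epsilon$ there is a constant $q(r,\epsilon)$ such that Task 1 can be solved with $q(r,\epsilon)$ queries to $U$ and $U^\dagger$, for all system and environment dimensions. Each copy of the environment takes part in one call to $U$, one later call to $U^\dagger$, and no other operation. No controlled queries are used.*

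**Theorem 2** (Lower bound without the inverse). *Let $\epsilon\le0.1$ and let $4$ divide $d$. Task 1 requires at least $\sqrt{d/24}$ queries in models (ii) and (iii), already for $r=2$.*

Theorem 2 uses the hard ensembles of Ref. [2], and we only need to compute their capacities. The main work lies in the structural result behind Theorem 1.

**Definition 2** (Kraus moments). A *Kraus $r$-tuple* is a list $K=(K_1,\dots,K_r)$ of $d\times d$ matrices with $\sum_iK_i^\dagger K_i=I$. With $\tau=\operatorname{Tr}/d$, its *moments of order $\ell$* are the numbers $\tau(K_{i_1}^\dagger K_{j_1}\cdots K_{i_\ell}^\dagger K_{j_\ell})$. Two $r$-tuples, possibly of different dimensions, are *$L$-close* if corresponding moments of order at most $L$ differ by at most $1/L$.

Write $\Delta_k=\log d-Q_k$.

**Theorem 3** (Continuity in the moments). *For every $r$ and $\epsilon$ there is an $L$ such that any two channels $\mathcal E,\mathcal E'$ with $L$-close Kraus $r$-tuples satisfy $|\Delta_k(\mathcal E)-\Delta_k(\mathcal E')|\le\epsilon$ for all $k$. In particular, $|\Delta(\mathcal E)-\Delta(\mathcal E')|\le\epsilon$.*

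The closest earlier result is the continuity theorem of Leung and Smith [8], whose telescoping argument we borrow. It assumes that the channels are close in diamond norm, so that the same input serves for both, and its bound grows with $\log d$. Channels with close moments need not be close in norm or even act on the same space. A new input must therefore be constructed.

**Corollary 4** (Uniform regularization). *For every $r$ and $\epsilon$ there is a $k_0$ such that $Q(\mathcal E)\le Q_k(\mathcal E)+\epsilon$ for all $k\ge k_0$ and all channels of Kraus rank at most $r$, in every dimension.*

Earlier results that control the regularization through a small environment rely on exact or approximate degradability [10].

*Proof sketch of Theorem 3.* We replace the $k$ uses of $\mathcal E$ by uses of $\mathcal E'$, one at a time. A small multiple of the input entropy is first added to the objective. At the optimum, the input of each use is then within a constant of maximal entropy, even conditioned on all other inputs.

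If we also fix the joint state of that use's environment and the other inputs, the remaining optimization is convex. We solve it approximately in a bounded number of steps, each given by a polynomial formula in the Kraus operators. The coefficients are operators on the other $k-1$ uses, with norms bounded independently of $k$ and $d$. The optimal value therefore depends, up to a small error, on boundedly many moments. The proof is in Sec. SII of the Supplemental Material (SM). ∎

*Sketch of the algorithm for Theorem 1.* Hadamard tests on circuits built from $U$ and $U^\dagger$ give polynomials in the moments that are independent of the dilation. These determine the moments up to a change of Kraus basis. By Theorem 3 and the Stone–Weierstrass theorem, a fixed polynomial in finitely many of them approximates $\Delta$ in all dimensions (Sec. SIII). ∎

*Computational complexity.—* The same estimator is efficient in time.

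**Corollary 5.** *Fix $r\ge2$ and $\epsilon\le0.1$, and consider channels of Kraus rank at most $r$. Given the Kraus matrices, $Q$ can be approximated within $\epsilon$ in classical polynomial time. Given a circuit for a dilation unitary, the same problem is BQP-complete as a promise problem.*

*Discussion.—* The exponential advantage of time reversal thus extends to the quantum capacity, and it does not require any control of the environment.

Theorem 3 also applies to random channels. Let $U$ be Haar random on $\mathbb C^d\otimes\mathbb C^r$, with $r$ fixed and $d\to\infty$. The moments converge in probability to constants [11], which are real because $\bar U$ has the same law as $U$. Hence $\log d-Q(\mathcal E)$ converges in probability. Moments multiply under tensor products, so comparing $\mathcal E\otimes\bar{\mathcal E}$ with $\mathcal E\otimes\mathcal E$ gives $Q(\mathcal E\otimes\bar{\mathcal E})-2Q(\mathcal E)\to0$. The conjugate pairing that Hastings [12] used against additivity of the Holevo information therefore gives no asymptotic gain here.

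The results have the following limitations.

- The rank promise cannot be removed, since $q(r,0.1)=\Omega(r^{1/3})$ (Remark S1).
- The constants are very large. The proof of Theorem 3 is effective, but it gives an iterated exponential for $L$.
- The estimator of Theorem 1 is obtained by compactness. Some nonconstructive step is unavoidable: by Ref. [6], neither its polynomial nor the block length $k_0$ can be computed from $(r,\epsilon)$.
- The proof does not cover the classical or private capacity.

Extending Theorem 3 to those capacities and finding the true growth of $q(r,\epsilon)$ are left open.

# Supplemental Material

## SI. Notation and definitions.

All spaces are finite-dimensional, $\pi$ denotes a maximally mixed state, and $O(\cdot)$ hides only universal constants. A Kraus $r$-tuple defines $\mathcal E:A\to B$ and $\mathcal E^c:A\to E=\mathbb C^r$ by
$$\mathcal E(x)=\sum_iK_ixK_i^\dagger,\qquad \mathcal E^c(x)=\sum_{i,j}\operatorname{Tr}(K_j^\dagger K_ix)\,|i\rangle\langle j|.$$
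Since $\|K_i\|\le1$, moments have modulus at most $1$ and $\mathcal E(\pi)\le r\pi$. The input $\pi^{\otimes k}$ then shows that $0\le\Delta_k\le2\log r$.

For positive operators with $\operatorname{supp}T\subseteq\operatorname{supp}\sigma$, not necessarily normalized, let $D(T\|\sigma)=\operatorname{Tr}T(\log T-\log\sigma)$. For any positive operators define
$$H_\gamma(T\|\sigma)=\operatorname{Tr}(T-\gamma\sigma)_+=\max_{0\le P\le I}\operatorname{Tr}P(T-\gamma\sigma).$$
This quantity is convex and increasing in $T$, decreasing in $\sigma$, and Lipschitz in $\gamma$ with constant $\operatorname{Tr}\sigma$. It vanishes when $T\le\gamma\sigma$. Adding $\Xi\ge0$ to $T$ raises it by at most $\operatorname{Tr}\Xi$.

Frenkel's formula [13], used for continuity bounds in Ref. [14], states that
$$D(T\|\sigma)=\operatorname{Tr}(T-\sigma)+\int_1^\infty\Big[\frac{H_\gamma(T\|\sigma)}{\gamma}+\frac{H_\gamma(\sigma\|T)}{\gamma^2}\Big]d\gamma .$$
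For $0<a\le1$ put
$$D_a(T\|\sigma)=(1+\log a)\operatorname{Tr}T+\int_a^\infty H_\gamma(T\|\sigma)\frac{d\gamma}\gamma .$$
Substituting $\gamma\mapsto1/\gamma$ in the second term of Frenkel's integral gives $D_a-D=\int_0^a[\operatorname{Tr}T-H_\gamma(T\|\sigma)]\,d\gamma/\gamma$. Hence
$$D(T\|\sigma)\le D_a(T\|\sigma)\le D(T\|\sigma)+a\operatorname{Tr}\sigma.\tag{S1}$$

We also use the Alicki–Fannes–Winter bound [15]. If two states on $EF$ have trace distance at most $\delta\le1$, their conditional entropies $S(E|F)$ differ by at most $2\delta\log\dim E+(1+\delta)h_2(\delta/(1+\delta))$, where $h_2$ is the binary entropy.

## SII. Continuity of the capacity in the Kraus moments.

For $\eta\in(0,1]$ and a channel $\mathcal N$ of input dimension $N$, define
$$\Gamma_\eta(\mathcal N)=\min_\rho\big[\log N-I_c(\rho,\mathcal N)+\eta(\log N-S(\rho))\big].$$

**Proposition S1** (Replacing one use). *For all $r$, $\eta\in(0,1]$ and $\delta>0$ there is an $L$ such that, if $\mathcal E,\mathcal E'$ have $L$-close Kraus $r$-tuples, then every channel $\mathcal G$ satisfies*
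$$|\Gamma_\eta(\mathcal E\otimes\mathcal G)-\Gamma_\eta(\mathcal E'\otimes\mathcal G)|\le\delta .$$

*Proof of Theorem 3.* Since $I_c(\rho,\mathcal N)\le S(\rho)\le\log N$,
$$k\Delta_k(\mathcal E)\le\Gamma_\eta(\mathcal E^{\otimes k})\le(1+\eta)k\Delta_k(\mathcal E),$$
and likewise for $\mathcal E'$. Applying Proposition S1 to $\mathcal G=\mathcal E^{\otimes j}\otimes\mathcal E'^{\otimes(k-1-j)}$ for $j=0,\dots,k-1$ gives $|\Gamma_\eta(\mathcal E^{\otimes k})-\Gamma_\eta(\mathcal E'^{\otimes k})|\le k\delta$. Thus $|\Delta_k(\mathcal E)-\Delta_k(\mathcal E')|\le\delta+2\eta\log r$. Take $\delta=\epsilon/2$ and $\eta=\epsilon/(4\log r)$. ∎

Let $\mathcal G$ have input $X$, output $Y$ and environment $F$. For $T\ge0$ on $AX$ write
$$T_X=\operatorname{Tr}_AT,\qquad T_{BY}=(\mathcal E\otimes\mathcal G)(T),\qquad T_{EX}=(\mathcal E^c\otimes\mathrm{id})(T).$$
For a state $\zeta$ on $X$ whose support contains that of $T_X$, set
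$$\Phi_K(T,\zeta)=D(T_{BY}\|\pi\otimes\mathcal G(\zeta))+\eta D(T\|\pi\otimes\zeta).$$
Each relative entropy is at least $\operatorname{Tr}T\log\operatorname{Tr}T\ge-1/e$, so $\Phi_K\ge-1$. For a state $\rho$, the identity $D(\rho\|\pi\otimes\zeta)=D(\rho\|\pi\otimes\rho_X)+D(\rho_X\|\zeta)$ and its analogue on $BY$ give
$$\Phi_K(\rho,\rho_X)\le\Phi_K(\rho,\zeta).\tag{S2}$$

The proposition follows from two lemmas, which are proved in Sec. SII A.

**Lemma S2** (Truncation with an exact marginal). *Let $0<a\le1/3$, $M\ge e$ and $p=a^4/\log M$. Let $T,\zeta$ be as above, let $\xi$ be a state on $X$, and suppose that*
$$\|T_X-\xi\|_1\le p,\qquad H_M(T\|\pi\otimes\zeta)\le p.$$
*Then there are states $\hat\rho$ and $\hat\zeta$ with $\hat\rho_X=\xi$ and*
$$\hat\rho\le\frac{3M}a\,\pi\otimes\hat\zeta,\qquad\|\hat\rho-T\|_1=O(a),\qquad\Phi_K(\hat\rho,\hat\zeta)\le\Phi_K(T,\zeta)+O\Big(a\log\frac ra\Big).$$

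**Lemma S3** (A convex program determined by the moments). *For all $r,\eta$ and $M,\mu,\delta>0$ there is an $L$ with the following property. For every channel $\mathcal G$, every state $\zeta$ on $X$, and every state $\theta\le M\,I_E\otimes\zeta$, the value*
$$v(K)=\min_{0\le T\le M\pi\otimes\zeta}\big[\Phi_K(T,\zeta)+\mu\|T_{EX}-\theta\|_1\big]$$
*satisfies $|v(K)-v(K')|\le\delta$ whenever $K$ and $K'$ are $L$-close.*

*Proof of Proposition S1.* Let $a>0$ be small, depending only on $r$ and $\delta$. Write $\kappa$ for an error bound of size $O(a\log(r/a))$, and assume $\kappa\le1$.

*Step 1. Isolating one use.* The objective defining $\Gamma_\eta(\mathcal E\otimes\mathcal G)$ equals $c(\rho_X)+J_K(\rho)$, where
$$c(\rho_X)=(1+\eta)\log\dim X-S(Y)+S(F)-\eta S(X),\qquad J_K(\rho)=\Phi_K(\rho,\rho_X)+S(E|F).$$
The term $c$ involves neither $K$ nor $d$. Let $\rho$ be a minimizer and put $\xi=\rho_X$. Comparison with $\pi\otimes\xi$ gives $J_K(\rho)\le2\log r$. Since $S(E|F)\ge-\log r$,
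$$\Phi_K(\rho,\xi)\le3\log r,\qquad D(\rho\|\pi\otimes\xi)\le\frac{3\log r}\eta.\tag{S3}$$

*Step 2. Truncating the input.* Define $M_0$ by $\log\log M_0=3\log r/(\eta a^4)$. The case $D_1$ of (S1), together with (S3), gives
$$\int_1^\infty H_\gamma(\rho\|\pi\otimes\xi)\frac{d\gamma}\gamma\le\frac{3\log r}{\eta}=\int_e^{M_0}\frac{a^4}{\log\gamma}\frac{d\gamma}\gamma .$$
Hence some $M\in[e,M_0]$ has $H_M(\rho\|\pi\otimes\xi)\le a^4/\log M$. Put $M_1=3M_0/a$. Lemma S2, with $T=\rho$ and $\zeta=\xi$, gives states $\tilde\rho,\tilde\zeta$ such that
$$\tilde\rho_X=\xi,\quad\tilde\rho\le M_1\pi\otimes\tilde\zeta,\quad\|\tilde\rho-\rho\|_1=O(a),\quad\Phi_K(\tilde\rho,\tilde\zeta)\le\Phi_K(\rho,\xi)+\kappa .$$

*Step 3. Changing the channel.* Apply Lemma S3 with bound $M_1$, accuracy $a$, reference state $\tilde\zeta$, target $\theta=\tilde\rho_{EX}\le M_1I_E\otimes\tilde\zeta$, and
$$\mu=(3\log r+3)\,a^{-4}\log M_1 .$$
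The resulting $L$ depends only on $r,\eta,a$. Since $\tilde\rho$ is feasible with zero penalty, $v(K)\le\Phi_K(\rho,\xi)+\kappa$. A minimizer $T$ for $K'$, which is an operator on $A'X$, therefore satisfies
$$\Phi_{K'}(T,\tilde\zeta)+\mu\|T_{EX}-\theta\|_1\le\Phi_K(\rho,\xi)+\kappa+a\le3\log r+2 .$$
Using $\Phi_{K'}\ge-1$, we obtain
$$\|T_X-\xi\|_1\le\|T_{EX}-\theta\|_1\le a^4/\log M_1 .$$

*Step 4. Restoring the marginal.* Feasibility gives $H_{M_1}(T\|\pi\otimes\tilde\zeta)=0$, so Lemma S2 applies to $T$ and $K'$. With (S2), it gives a state $\rho'$ on $A'X$ such that
$$\rho'_X=\xi,\qquad\Phi_{K'}(\rho',\xi)\le\Phi_K(\rho,\xi)+2\kappa+a,\qquad\|\rho'_{EX}-\rho_{EX}\|_1=O(a).$$
Applying $\mathcal G^c$ and the Alicki–Fannes–Winter bound shows that $S(E|F)$ changes by $O(a\log(r/a))$. The term $c(\xi)$ is unchanged. Hence
$$\Gamma_\eta(\mathcal E'\otimes\mathcal G)\le\Gamma_\eta(\mathcal E\otimes\mathcal G)+O(a\log(r/a)).$$
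Choose $a$ to make the error at most $\delta$, and exchange the roles of $K$ and $K'$. ∎

### A. Supporting lemmas.

#### 1. Truncation with an exact marginal.

Smoothing with a fixed marginal was studied in Ref. [17]. Here we must also prevent the relative entropies from increasing.

*Proof of Lemma S2.* We use a construction of Datta and Renner [16]. Suppose $0\le\omega\le P+\Xi$ with $P,\Xi\ge0$. Then $C=P^{1/2}(P+\Xi)^{-1/2}$, with the inverse taken on the support, is a contraction, and
$$C\omega C^\dagger\le P,\qquad\operatorname{Tr}(I-C)\omega(I-C)^\dagger\le\|(P+\Xi)^{1/2}-P^{1/2}\|_2^2\le\operatorname{Tr}\Xi.\tag{S4}$$
The last inequality follows from $(P+\Xi)^{1/2}\ge P^{1/2}$. We also use the inequality
$$(1-a)yy^\dagger\le xx^\dagger+a^{-1}(y-x)(y-x)^\dagger,\tag{S5}$$
which holds for all matrices $x,y$ by convexity of $y\mapsto yy^\dagger$.

*The states.* Let $x=T^{1/2}$. By (S4) with $P=M\pi\otimes\zeta$ and $\Xi=(T-P)_+$, there is a matrix $y$ with
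$$yy^\dagger\le M\pi\otimes\zeta,\qquad\|y\|_2\le\|x\|_2\le\sqrt2,\qquad\|y-x\|_2^2\le p.$$
By (S5), $(1-a)(yy^\dagger)_X\le\xi+\Xi'$ for some $\Xi'\ge0$ of trace at most $2p/a$. Apply (S4) on $X$ with $P=\xi$, and call the contraction $C$. Put
$$z=(I\otimes C)y,\qquad T'=(1-a)zz^\dagger,\qquad\zeta'=\zeta+aC\zeta C^\dagger .$$
Then $T'_X\le\xi$ and $\|z-y\|_2^2\le3p/a$, so $\|z-x\|_2^2\le7p/a\le7a^3$. It follows, using (S5) again, that
$$\|T'-T\|_1=O(a),\qquad T'\le\frac Ma\pi\otimes\zeta',\qquad T'\le T+\Xi'',\tag{S6}$$
where $\Xi''\ge0$ has trace at most $7p/a^2$.

Let $\chi=\xi-T'_X\ge0$, whose trace is $O(a)$, and define
$$\hat\rho=T'+\pi\otimes\chi,\qquad\hat\zeta=(\zeta'+\chi)/Z,\qquad Z=\operatorname{Tr}(\zeta'+\chi).$$
We have $Z\le3$ and $Z=1+O(a)$. This proves every claim except the bound on $\Phi_K$.

*The relative entropies.* We treat the output term. The input term is the special case in which both channels are identities. Let $\sigma=\pi\otimes\mathcal G(\zeta)$ and $\sigma'=\pi\otimes\mathcal G(\zeta')\ge\sigma$. By (S6),
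$$H_\gamma(T'_{BY}\|\sigma')\le H_\gamma(T_{BY}\|\sigma)+7p/a^2,$$
and the left side vanishes for $\gamma\ge rM/a$. Thus (S1) gives
$$D(T'_{BY}\|\sigma')\le D(T_{BY}\|\sigma)+a+O\Big(a\log\frac1a\Big)+\frac{7p}{a^2}\log\frac{rM}{a^2}.$$
Since $p\log M=a^4$, the error is $O(a\log(r/a))$. Joint convexity and homogeneity of $D$ now give
$$D(\hat\rho_{BY}\|\pi\otimes\mathcal G(\hat\zeta))\le D(T'_{BY}\|\sigma')+(\operatorname{Tr}\chi)\,D(\mathcal E(\pi)\|\pi)+\log Z .$$
The last two terms are $O(a\log r)$. ∎

#### 2. A convex program determined by the moments.

*Proof of Lemma S3.* Restrict $X$ and $Y$ to the supports of $\zeta$ and $\mathcal G(\zeta)$. In this proof a *constant* may depend on $r,\eta,M,\mu,\delta$, but not on $K$, on $(\mathcal G,\zeta,\theta)$, or on any dimension.

A *word* on $A$ is a product of factors $K_i^\dagger K_j$, and a word on $B$ is a product of factors $K_iK_j^\dagger$. Empty products are allowed. A word on $E$ is a matrix unit. A *local operator* on $AX$, $BY$ or $EX$ is a function of $K$ of the form
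$$\sum_{n}m_n(K)\,w_n(K)\otimes x_n,$$
where $m_n$ is a product of moments, $w_n$ is a word, and $x_n$ is an operator that may depend on $(\mathcal G,\zeta,\theta)$ but not on $K$ or $d$. The number of terms, their degrees in $K$, and the norms $\|x_n\|$ must be bounded by constants. A *local scalar* is an expression $\sum_nm_n(K)x_n$ with numbers $x_n$ and the same bounds.

A local scalar changes by at most $\delta/3$ between $L$-close tuples once $L$ is a large enough constant. It therefore suffices to approximate $v(K)$ within $\delta/3$ by a local scalar.

*Step 1. Polynomial divergences.* For a real polynomial $f$, $T\ge0$ and $\sigma>0$, put
$$\Theta_f(T\|\sigma)=\int_0^\infty f(\gamma)H_\gamma(T\|\sigma)\,d\gamma .$$
This is a polynomial in $T$, by the following identity from Ref. [18]:
$$\Theta_{\gamma^j}(T\|\sigma)=\frac1{j+2}\int_0^\infty\operatorname{Tr}\big[(T(\sigma+s)^{-1})^{j+2}\big]ds.\tag{S7}$$
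To verify it, let $n(\gamma,s)$ count the positive eigenvalues of $T-\gamma(\sigma+s)$. By Sylvester's law of inertia, it also counts the eigenvalues of $T(\sigma+s)^{-1}$ above $\gamma$. Integrating $\gamma^{j+1}n(\gamma,s)$ first in $s$ gives the left side, and integrating first in $\gamma$ gives the right side.

Let $\sigma=\pi\otimes\omega$ for a state $\omega>0$ independent of $K$, and write $T=\sigma^{1/2}g\sigma^{1/2}$. We call $g$ the *density* of $T$ relative to $\sigma$. Differentiating (S7) with respect to $T$ and rescaling $s$ gives
$$\nabla\Theta_{\gamma^j}(T\|\sigma)=\int_0^\infty N_s\,g\,(R_sg)^j\,N_s\,ds,\qquad N_s=I\otimes\frac{\omega^{1/2}}{\omega+s},\quad R_s=I\otimes\frac\omega{\omega+s}.\tag{S8}$$
We have $\|R_s\|\le1$ and $\int_0^\infty N_s^2ds=I$. By Cauchy–Schwarz, $\|\int N_sx_sN_s\,ds\|\le\sup_s\|x_s\|$. Hence (S8) has norm at most $\|g\|^{j+1}$. If $g$ is local and $j$ is bounded by a constant, expanding the product and using the same bound on each coefficient shows that (S8) is local.

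The value $\Theta_{\gamma^j}=\operatorname{Tr}(T\,\nabla\Theta_{\gamma^j})/(j+2)$ is then a local scalar, because
$$\operatorname{Tr}[\sigma^{1/2}(w\otimes x)\sigma^{1/2}(w'\otimes x')]=\tau(ww')\operatorname{Tr}(\omega^{1/2}x\,\omega^{1/2}x').$$
Here the normalized trace $\tau(ww')$ is a moment or a fixed number, and the last factor has modulus at most $\|x\|\|x'\|$.

*Step 2. A polynomial objective.* Define
$$\sigma_1=\pi_A\otimes\zeta,\qquad\sigma_2=\pi_B\otimes\mathcal G(\zeta),\qquad\sigma_3=\pi_E\otimes\zeta,$$
$$T_1=T,\qquad T_2=T_{BY},\qquad T_3=T_{EX}-\theta+rM\sigma_3 .$$
Every feasible $T$ satisfies $0\le T_i\le2rM\sigma_i$, and
$$\|T_{EX}-\theta\|_1=2H_{rM}(T_3\|\sigma_3)-\operatorname{Tr}T+1 .$$
By (S1), the objective is uniformly within $\delta/12$ of
$$1+c_0\operatorname{Tr}T+\sum_{i=1}^3\int H_\gamma(T_i\|\sigma_i)\,d\nu_i(\gamma),$$
where $c_0$ is a constant and the $\nu_i$ are fixed finite positive measures on $[0,2rM]$.

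The integrands are $1$-Lipschitz in $\gamma$. By smoothing and the Weierstrass theorem, each $\nu_i$ can be approximated in Wasserstein distance by a measure $f_i(\gamma)d\gamma$ of the same mass, with $f_i$ a polynomial that is nonnegative on $[0,2rM]$. We can therefore fix the $f_i$ so that the objective is uniformly within $\delta/6$ of
$$\Psi(T)=1+c_0\operatorname{Tr}T+\sum_{i=1}^3\Theta_{f_i}(T_i\|\sigma_i).$$
On the feasible set, $\Psi$ is a convex polynomial of constant degree and is bounded by a constant.

Suppose the density $h$ of $T$ relative to $\sigma_1$ is local. A term $w\otimes x$ of $h$ contributes
$$\sum_iK_iwK_i^\dagger\otimes\hat{\mathcal G}(x)\qquad\text{and}\qquad r\sum_{i,j}\tau(K_j^\dagger K_iw)\,|i\rangle\langle j|\otimes x$$
to the densities of $T_2$ and $T_3$, respectively. Here
$$\hat{\mathcal G}(x)=\mathcal G(\zeta)^{-1/2}\,\mathcal G(\zeta^{1/2}x\zeta^{1/2})\,\mathcal G(\zeta)^{-1/2}$$
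is unital and completely positive, hence contractive. The remaining part of the density of $T_3$ is independent of $K$ and has norm at most $rM$. Thus all three densities are local, and $\Psi(T)$ is a local scalar by Step 1.

The gradient is
$$\nabla\Psi=c_0I+\nabla\Theta_{f_1}+(\mathcal E^\dagger\otimes\mathcal G^\dagger)(\nabla\Theta_{f_2})+(\mathcal E^{c\dagger}\otimes\mathrm{id})(\nabla\Theta_{f_3}).$$
It is also local, since $\mathcal E^\dagger$ maps a word to a sum of $r$ words, $\mathcal E^{c\dagger}(|j\rangle\langle i|)=K_j^\dagger K_i$, and $\mathcal G^\dagger$ is contractive. Moreover, (S8) gives a constant $b>0$ with $\|\nabla\Psi(T)\|\le b$ for every feasible $T$, local or not.

*Step 3. A local descent direction.* Write $\sigma=\sigma_1$ and $W=-\sigma^{1/2}\nabla\Psi(T)\sigma^{1/2}/b$. Then $-\sigma\le W\le\sigma$, and
$$\min_{T'\text{ feasible}}\operatorname{Tr}[\nabla\Psi(T)T']=-bM\operatorname{Tr}W_+ .$$
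The exact minimizer involves the projector onto the positive part of $W$. We replace it by a polynomial average of such projectors, as in the operator layer cake representation [19].

Given a constant $\delta'>0$, fix a polynomial $f\ge0$ on $[0,4]$ with $\int_0^4f=1$ and $\int_0^4|\gamma-2|f(\gamma)\,d\gamma\le\delta'$. Put
$$u=\nabla\Theta_f(2\sigma+W\|\sigma).$$
The density of $2\sigma+W$ is $2I-\nabla\Psi(T)/b$, so $u$ is local whenever $h$ is.

The point $2\sigma+W$ lies in the interior of the operator interval $[0,4\sigma]$. On that interval $\Theta_f$ is an average of the functions $H_\gamma$. It is therefore convex and increasing, and adding $\Xi\ge0$ raises it by at most $\operatorname{Tr}\Xi$. The last two properties give $0\le u\le I$. Convexity and the Lipschitz bound in $\gamma$ give
$$\operatorname{Tr}(uW)\ge\Theta_f(2\sigma+W\|\sigma)-\Theta_f(2\sigma\|\sigma)\ge\operatorname{Tr}W_+-2\delta' .$$
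Thus $T^\sharp=M\sigma^{1/2}u\sigma^{1/2}$ is feasible and minimizes the linearization of $\Psi$ at $T$ to within $2bM\delta'$.

*Step 4. Iteration.* Run the Frank–Wolfe iteration [20] with a fixed step $t\in(0,1)$:
$$T^{(0)}=0,\qquad T^{(n+1)}=(1-t)T^{(n)}+t\,(T^{(n)})^\sharp .$$
Along any feasible segment, parametrized by $[0,1]$, $\Psi$ is a univariate polynomial of constant degree that is bounded by a constant. By Markov's polynomial inequality its second derivative is at most a constant $c_1$. Step 3 and convexity then show that the gap $e_n=\Psi(T^{(n)})-\min\Psi$ obeys
$$e_{n+1}\le(1-t)e_n+2tbM\delta'+c_1t^2/2 .$$
Hence $e_n\le(1-t)^ne_0+2bM\delta'+c_1t/2$, and $e_0$ is bounded by a constant. Choose $\delta'$, $t$ and then $n$, all constants, so that $e_n\le\delta/6$.

By induction the density of $T^{(n)}$ is local. So $\Psi(T^{(n)})$ is a local scalar within $\delta/3$ of $v(K)$ for every $K$. ∎

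## SIII. Query upper bound with the dilation unitary and its inverse.

The passage from continuity to estimation follows the compactness argument used for graph parameters [21]. We need invariants that can be measured without knowing the Kraus basis.

For permutations $\alpha,\beta\in S_\ell$ define
$$I_{\alpha,\beta}=\sum_{i,j\in[r]^\ell}\ \prod_{(s_1\cdots s_n)}\tau\big(K_{i_{s_1}}^\dagger K_{j_{s_1}}\cdots K_{i_{s_n}}^\dagger K_{j_{s_n}}\big)\ \prod_{s=1}^\ell\tau\big(K_{j_{\beta(s)}}^\dagger K_{i_s}\big),\tag{S9}$$
where the first product runs over the cycles of $\alpha$. Each index occurs once on a $K$ and once on a $K^\dagger$. Hence $I_{\alpha,\beta}$ depends only on $\sum_iK_i\otimes K_i^\dagger$, and it has the same value for every Kraus representation of $\mathcal E$, of any length.

Let $\mathcal M_r$ be the closure, in the product topology, of the set of moment sequences of Kraus $r$-tuples of all dimensions. It is compact. The group $\mathrm U(r)$ acts on it by $K_j\mapsto\sum_iK_iu_{ij}$, and each $I_{\alpha,\beta}$ is a continuous invariant function on it.

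**Lemma S4** (Measuring the invariants). *One run of a Hadamard test for the real or imaginary part of $I_{\alpha,\beta}$ takes $4\ell$ queries, used as described in Theorem 1.*

*Proof.* Take a system register $S_c$ for each cycle $c$ of $\alpha$. For each $s\in[\ell]$ take a system register $S'_s$ and environments $E_s,E'_s$. The systems start maximally mixed and the environments start in $|0\rangle$. Let $V$ be the following circuit.

1. For each $s$, apply $U$ to $S'_sE_s$.
2. For each cycle $c=(s_1\cdots s_n)$ and for $s=s_n,\dots,s_1$, apply $U$ to $S_cE'_s$ and then $U^\dagger$ to $S_cE_s$.
3. For each $s$, apply $U^\dagger$ to $S'_sE'_{\beta(s)}$.

Every environment meets $U$ once and then $U^\dagger$ once. Insert a basis of that environment between the two calls and write $K_i=\langle i|U|0\rangle$. The expectation of $V$ in the initial state is then (S9).

To control $V$, attach a dummy system to each environment. Make every call on that environment and its dummy, with a controlled swap of the dummy and the intended system before and after the call. When the control is $1$, this implements $V$. When it is $0$, the two calls on each environment cancel. ∎

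**Lemma S5** (Completeness of the invariants). *The functions $I_{\alpha,\beta}$ separate the $\mathrm U(r)$-orbits in $\mathcal M_r$.*

*Proof.* Let $G_{ij}=\tau(K_i^\dagger K_j)$, so that $G\ge0$, and let $\tilde K_j=\sum_iK_i(G^{1/2})_{ij}$. The moment sequence $\tilde m$ of $\tilde K$ is a continuous equivariant function of the moment sequence $m$ of $K$, and the same formula defines it on all of $\mathcal M_r$. Since
$$\sum_j\tilde K_j\otimes\tilde K_j^\dagger=\sum_{i,j}G_{ji}\,K_j\otimes K_i^\dagger,$$
the $I_{\alpha,\beta}$ are exactly the complete contractions of products of the moment tensors of $\tilde K$.

By Schur–Weyl duality, the $\mathrm U(r)$-average of any monomial in $\tilde m$ is a linear combination of these contractions. Complex conjugates are covered as well, because the conjugate of a moment is a moment.

Suppose $m,m'\in\mathcal M_r$ have the same invariants. Then the Haar measures on the orbits of $\tilde m$ and $\tilde m'$ integrate all polynomials equally, so the two orbits coincide. After a rotation we may assume $\tilde m=\tilde m'$.

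The first-order moments of $\tilde m$ form the matrix $G^2$, so $G=G'$. Rotate both sequences to make $G$ diagonal. A moment whose indices all have $G_{ii}>0$ is recovered from $\tilde m$ by division. Every other moment is zero, since by Cauchy–Schwarz a moment containing the index $i$ has modulus at most $\sqrt{G_{ii}}$. Hence $m=m'$. ∎

*Proof of Theorem 1.* By Theorem 3, $\Delta$ is a uniformly continuous function of the moment sequence. It extends to a continuous invariant function on $\mathcal M_r$. By Lemma S5 and the Stone–Weierstrass theorem on the compact space $\mathcal M_r/\mathrm U(r)$, there is a polynomial $P$ with rational coefficients, in the real and imaginary parts of finitely many $I_{\alpha,\beta}$, such that $|P-\Delta|\le\epsilon/2$ on $\mathcal M_r$.

The polynomial $P$ depends only on $r$ and $\epsilon$. The algorithm estimates its arguments by Lemma S4, accurately enough to determine $P$ within $\epsilon/2$ with probability at least $2/3$, and outputs $\log d-P$. By Hoeffding's inequality, the number of tests depends only on $r$ and $\epsilon$. ∎

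## SIV. Query lower bound without the inverse.

Let $d=4l$ and
$$Z_Y=\operatorname{diag}(1,1,1,-1)\otimes I_l,\qquad Z_N=\operatorname{diag}(1,1,i,-i)\otimes I_l .$$
For $b\in\{Y,N\}$, let $U_b$ apply a Hadamard gate to an environment qubit and then $Z_b$ controlled on that qubit. It dilates $\mathcal E_b(\rho)=(\rho+Z_b\rho Z_b^\dagger)/2$.

We use the following result from Sec. SIII of the Supplemental Material of Ref. [2]. Suppose an algorithm makes $t<d/4$ forward queries to $(V_1\otimes I)U_b(V_2\otimes I)$, where $V_1,V_2$ are independent Haar unitaries held fixed across queries. Then its averaged output states for $b=Y$ and $b=N$ differ by at most $16t(t-1)/d$ in trace norm.

*Proof of Theorem 2.* Both channels have isometries of the form $|x\rangle\mapsto|x\rangle|\phi_x\rangle$. For such channels Devetak and Shor [22] showed that $Q=\max_p[S(p)-S(\sum_xp_x|\phi_x\rangle\langle\phi_x|)]$, where $p$ ranges over probability distributions. We have $-S(\omega)=\sup_\sigma\operatorname{Tr}\omega\log\sigma$ over full-rank states $\sigma$. Maximizing over $p$ first therefore gives
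$$e^{Q}=\sup_\sigma\sum_x\exp\langle\phi_x|\log\sigma|\phi_x\rangle .$$
Write $\sigma=e^{v_1X+v_2Y+v_3Z}/(2\cosh v)$, with Pauli matrices $X,Y,Z$ and $v=\|(v_1,v_2,v_3)\|$. Then
$$e^{Q(\mathcal E_Y)}=l\sup\frac{3e^{v_1}+e^{-v_1}}{2\cosh v}=3l,\qquad e^{Q(\mathcal E_N)}=l\sup\frac{e^{v_1}+\cosh v_2}{\cosh v}=(1+\sqrt2)\,l .$$
For the second value, comparing power series gives $\cosh v_1+\cosh v_2\le1+\cosh v$. The ratio is thus at most $1+\tanh v+\operatorname{sech}v\le1+\sqrt2$, with equality at $v_1=v$ and $\sinh v=1$.

The capacities differ by $\log(3/(1+\sqrt2))>0.21$, and they are unchanged by $V_1,V_2$. A solution of Task 1 therefore identifies $b$ with probability at least $2/3$. This forces $t\ge d/4$ or $16t^2/d\ge2/3$, and in either case $t\ge\sqrt{d/24}$. One forward query simulates one channel query, so the bound also holds in model (iii). ∎

**Remark S1** (The rank promise is needed). Let $r$ be even and $d=2^n\ge2r$. For $f:[r]\to\{0,1\}^n$, consider the channel that applies the Pauli string $Z^{f(x)}$ for a uniformly random $x$. Its capacity is $\log d$ minus the entropy of $f(x)$ [22]. Its deficit is therefore $\log r$ when $f$ is one-to-one and $\log(r/2)$ when $f$ is two-to-one. A dilation unitary or its inverse costs two queries to $f$. Distinguishing the two cases takes $\Omega(r^{1/3})$ queries to $f$ [23], so $q(r,0.1)=\Omega(r^{1/3})$.

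## SV. Proofs of the corollaries.

*Proof of Corollary 4.* Take $L$ from Theorem 3 with accuracy $\epsilon/3$. The moments of order at most $L$ range over a bounded subset of a finite-dimensional space. Hence there is a finite list of Kraus $r$-tuples such that every Kraus $r$-tuple is $L$-close to one on the list. By (1), there is a $k_0$ such that $\Delta_k-\Delta\le\epsilon/3$ for every listed channel and every $k\ge k_0$. Applying Theorem 3 to $\Delta_k$ and to $\Delta$ gives $\Delta_k-\Delta\le\epsilon$ for every channel of Kraus rank at most $r$. ∎

*Proof of Corollary 5.* The polynomial $P$ in the proof of Theorem 1 is fixed. Evaluating it from the Kraus matrices takes polynomially many arithmetic operations. Given a circuit for $U$, the tests of Lemma S4 have polynomial size, which proves containment in BQP.

For hardness, run a BQP computation in the environment and completely dephase a system qubit if it accepts. With acceptance probability $p$, this gives the channel $(1-p/2)\rho+(p/2)Z\rho Z$. It has Kraus rank at most two and capacity $\log2-h_2(p/2)$ [22]. After error reduction, the capacity is close to $0$ on yes instances and close to $\log2$ on no instances. ∎
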